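# One Ranking for Every Outlier Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ranking with outliers, we discard a given number of objects and order the rest so as to contradict few pairwise comparisons. We ask whether the ordering needs to depend on the outliers at all. We show that it does not, provided that every pair is compared and a constant factor more objects may be discarded. Take any Kemeny-optimal ranking of the whole tournament. For every $x$, one can strike $O(x)$ objects from it and be left with no more inconsistencies than the best solution with $x$ outliers. For every fixed $\epsilon>0$, we also compute one ranking and one list of outliers that meet this guarantee for all $x$ at once, up to a factor $1+\epsilon$ in the inconsistencies. The algorithm is deterministic and its running time is almost linear in the input size. Our constant in $O(x)$ is large, but a constant above 1 is necessary: with only $1.3x$ deletions, some tournaments have no single ranking that is within a constant factor of the optimum for all $x$.

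**Keywords:** Rank aggregation · outliers · tournaments · simultaneous approximation.

## 1 Introduction

A standard way to summarize inconsistent pairwise comparisons is to find the ordering that contradicts the fewest of them [13]. When every pair is compared, this is the Minimum Feedback Arc Set Tournament problem (FAST). Im and Montazer Qaem [10] pointed out that a few objects that do not belong in the comparison can dominate this objective. They proposed the following problem.

**FAST with Outliers (FASTO).** Given a tournament and a budget $x$, delete at most $x$ vertices and rank the others with as few backward edges as possible. We write $\mathrm{OPT}(x)$ for the optimum. An $(\alpha,\beta)$-approximate solution deletes at most $\alpha x$ vertices and has at most $\beta\,\mathrm{OPT}(x)$ backward edges.

### 1.1 Must the Outliers Be Removed First?

The algorithm of [10] is told the budget, and it selects outliers before it produces the final ordering. But the number of outliers is rarely known, and different guesses may reorder the objects that remain. It would be preferable to publish one ranking and let each user decide how many objects to ignore.

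**Universal Rankings.** A ranking $\sigma$ of all the vertices is *$(\alpha,\beta)$-universal* if, for every integer $x\ge0$, one can delete at most $\alpha x$ vertices so that $\sigma$ has at most $\beta\,\mathrm{OPT}(x)$ backward edges on the rest.

A good approximation for FAST need not be universal. Take a transitive tournament $v_1,\dots,v_{2t}$, and add a vertex $z$ with $z\to v_{2i-1}$ and $v_{2i}\to z$ for all $i$. Then $\mathrm{OPT}(0)=t$ and $\mathrm{OPT}(1)=0$. Rank $z$ last and swap $\epsilon t$ of the pairs $v_{2i-1},v_{2i}$. The result is $(1+\epsilon)$-approximate for FAST, yet clearing its backward edges takes at least $\epsilon t$ deletions. With two copies of $z$, ordering by in-degree, which is a 5-approximation for FAST [5], swaps all $t$ pairs.

Thus it is not clear that universal rankings exist. Even if they do, the FAST objective seems a poor guide to them, since almost all of it may come from the outliers.

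### 1.2 Our Results and Contributions

Our upper bounds apply to *weighted tournaments*, which include the aggregation of voters' complete rankings. Here $w(u,v),w(v,u)\ge0$ sum to 1 for every pair, and placing $u$ before $v$ costs $w(v,u)$. Let $\mathrm{cost}_\sigma(S)$ be the cost of $\sigma$ on the pairs inside $S\subseteq V$, and let $\mathrm{opt}(S)$ be its minimum over $\sigma$. Then $\mathrm{OPT}(x)=\min_{|X|\le x}\mathrm{opt}(V\setminus X)$.

For $\beta\ge1$, call $\sigma$ *$\beta$-certified* if, for every ranking $\tau$, it pays at most $\beta$ times as much as $\tau$ on the pairs that the two order differently. This is the notion of Makarychev and Makarychev [16], specialized to rankings. The 1-certified rankings are exactly the optimal, or Kemeny, rankings. The following is our main result.

**Theorem 1.** *Let $\sigma$ be a $\beta$-certified ranking of a weighted tournament on $V$. For every $X\subseteq V$ there is a set $W\supseteq X$ with*
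$$|W|\le10^4\beta^2|X|\qquad\text{and}\qquad \mathrm{cost}_\sigma(V\setminus W)\le\beta\cdot\mathrm{opt}(V\setminus X).$$
*In particular, every Kemeny ranking is $(10^4,1)$-universal.*

**Theorem 2.** *There is an absolute constant $C$ such that, for every fixed $\epsilon\in(0,1]$, a deterministic $O(n^2\log^2n)$-time algorithm does the following. Given an $n$-vertex tournament, it outputs a ranking $\sigma$ and a list of the vertices. For every $x$, deleting the first $Cx$ vertices of the list leaves $\sigma$ with cost at most $(1+\epsilon)\mathrm{OPT}(x)$. Weights are allowed if they have a common denominator polynomial in $n$.*

**Theorem 3.** *The following hold for unweighted tournaments.*

*(a) For every $\alpha<2$ there are $\epsilon>0$ and a tournament with no $(\alpha,1+\epsilon)$-universal ranking.*

*(b) If $\beta(n)=o(\sqrt n)$, then for infinitely many $n$ some $n$-vertex tournament has no $(1.3,\beta(n))$-universal ranking.*

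We comment on these results in turn.

**Kemeny's Rule Is Already Robust.** Theorem 1 says that the damage done by $x$ arbitrary objects can be undone by deleting $O(x)$ objects, with no reordering and no loss in the objective. This is of interest even when $\mathrm{OPT}(x)=0$. If a tournament has a feedback vertex set of size $x$, then each of its minimum feedback arc sets can be covered by $36x$ vertices (Corollary 8).

**All Budgets in One Run.** For a single given budget, [10] obtains in $\tilde O(n^2)$ time a randomized $(O(1),O(1))$-approximation when $x\le\sqrt n$, and an $(O(\log n),O(1))$-approximation otherwise. It leaves open whether the logarithm can be avoided. Theorem 2 removes it, lowers the second factor to $1+\epsilon$, and needs no budget. Our outlier constant is much larger than those of [10], and the running time grows very quickly with $1/\epsilon$.

**The Two Factors Play Different Roles.** A universal ranking need not lose anything in cost. By Theorem 3(b), it must lose a constant factor in outliers, even if a polynomial loss in cost is tolerated. These lower bounds concern existence and use no complexity assumption.

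### 1.3 Other Related Work

The closest work is [10]. It also reports a slower $(18,18)$-approximation for one budget, adapted from Aboud's algorithm for correlation clustering [1]. The two extremes of FASTO are well studied. FAST has a simple 3-approximation [2] and a PTAS due to Kenyon-Mathieu and Schudy [14]. Feedback Vertex Set in tournaments has a randomized 2-approximation [15], recently matched deterministically [3]. Jaiswal, Kumar and Yadav [11] sort with few queries when all errors involve corrupted vertices, which is the case $\mathrm{OPT}(x)=0$. Robustness to corrupted voters, as opposed to corrupted objects, is studied in [9]. We know of no published ranking guarantee that holds for all outlier budgets at once.

We borrow several ideas. The comparison of displacements with inversions goes back to Diaconis and Graham [6]. Karpinski and Schudy [12] bound how far an optimal ranking can move a vertex from its place in another ranking, using the total cost of the latter. Lemma 7 is a localized statement of this kind. The local search in Section 3, and its analysis by separating scales, are those of [14], adapted to our needs. Nested solutions for all budgets are familiar from the online median problem [17].

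### 1.4 Notation and Organization

For a set $D$ of pairs, $\mathrm{pay}_\sigma(D)$ is the cost of $\sigma$ on $D$. If two rankings order a pair differently, their payments for it sum to 1. We write $r_+=\max(r,0)$. Section 2 proves Theorem 1, Section 3 proves Theorem 2, and Section 4 proves Theorem 3. Section 5 lists open questions.

## 2 Certified Rankings Are Universal

Fix a $\beta$-certified ranking $\sigma$ and a set $X$ of size $x$. If $x=0$, Theorem 1 follows from the definition, so assume $x\ge1$. The proof has three steps.

**Step 1: Choosing a Reference Solution.** We enlarge $X$ to a set $Z$ and rank $V\setminus Z$ by an extremal rule. The excess cost of $\sigma$ is bounded by a quantity $L$ that counts how often vertices pass over members of $Z$.

**Step 2: Outliers Are Sparse in Busy Places.** Extremality prevents $Z$ from concentrating where many vertices pass.

**Step 3: Busy Places Are Expensive.** If many vertices pass, then a few vertices carry enough of the cost of $\sigma$ that deleting them pays for $L$.

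### 2.1 Step 1: Choosing a Reference Solution

A *candidate* is a pair $(Z,\pi)$, where $X\subseteq Z\subseteq V$ and $\pi$ is a ranking of $U=V\setminus Z$ with $\mathrm{cost}_\pi(U)\le\mathrm{opt}(V\setminus X)$. Call $z\in Z$ *live* if there are $u,v\in U$ with $u<_\sigma z<_\sigma v$ and $v<_\pi u$. For a parameter $A>0$, let
$$\Phi(Z,\pi)=|Z|+A\cdot\#\{\text{live vertices}\}.$$
Choose a candidate that minimizes $\Phi$ and, subject to this, minimizes $\mathrm{cost}_\pi(U)$. Some candidate has $Z=X$, so $\Phi\le(A+1)x$. Hence
$$|Z|\le(A+1)x,\quad\text{and at most }x\text{ vertices are live.}\tag{1}$$

For $u\in U$, let $\sigma(u)$ and $\pi(u)$ denote its ranks *within $U$*. For $0\le p\le|U|$, *gap $p$* lies between ranks $p$ and $p+1$. A vertex $u$ *crosses* gap $p$ if exactly one of $\sigma(u),\pi(u)$ is at most $p$. Let
$$k(p)=|\{u\in U:\sigma(u)\le p<\pi(u)\}|.$$
Exactly $k(p)$ vertices cross gap $p$ in each direction. Also, $k(0)=k(|U|)=0$ and $|k(p+1)-k(p)|\le1$.

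A vertex $z\in Z$ *sits in* gap $p(z)$, where $p(z)$ is the number of vertices of $U$ that precede it in $\sigma$. It is live if and only if $k(p(z))>0$. Define
$$L=2\sum_{z\in Z}k(p(z)).$$

**Lemma 4.** $\mathrm{cost}_\sigma(U)\le\beta\,(\mathrm{cost}_\pi(U)+L)$.

*Proof.* Let $\tau$ keep the vertices of $Z$ in their positions in $\sigma$ and fill the other positions in the order $\pi$. Let $D$ be the set of pairs in $U$ that $\sigma$ and $\pi$ order differently. Then $\sigma$ and $\tau$ differ on $D$ and on the $L$ pairs $\{z,u\}$ in which $u$ crosses gap $p(z)$. Since $\sigma$ is certified, $\mathrm{pay}_\sigma(D)\le\beta(\mathrm{pay}_\pi(D)+L)$. On the other pairs in $U$, the rankings $\sigma$ and $\pi$ pay the same. ∎

### 2.2 Step 2: Outliers Are Sparse in Busy Places

For real $\theta\ge0$, a *$\theta$-hill* is a maximal run of consecutive gaps on which $k>\theta$. It has the form $J=\{a+1,\dots,b-1\}$ with $k(a)=k(b)=\lfloor\theta\rfloor$. Let
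$$M(\theta)=\sum_{p:\,k(p)>\theta}k(p).$$

**Lemma 5.** *At most $|J|/A+2(1+1/A)\theta$ vertices of $Z$ sit in a $\theta$-hill $J$.*

*Proof.* Suppose $t$ vertices sit in $J$. All of them are live. Move into $Z$ the $|J|$ vertices with $a<\sigma(u)<b$ and the at most $2\theta$ vertices that cross gap $a$. Restricting $\pi$ to the remaining vertices gives a new candidate.

In terms of the old ranks, each remaining vertex has either $\sigma(u),\pi(u)\le a$, or $\sigma(u)\ge b$ and $\pi(u)>a$. So the $t$ vertices are no longer live, and the $|J|$ vertices with $a<\sigma(u)<b$ are not live either. No old member of $Z$ becomes live. By the minimality of $\Phi$,
$$0\le |J|+2\theta+A(2\theta-t).\qquad∎$$

**Lemma 6.** *For $h_0\ge0$ and $0<\delta<1$,*
$$L\le2h_0x+2\Big(\frac1{A\delta}+2\delta\big(1+\tfrac1A\big)\Big)M(\delta h_0).$$

*Proof.* Let $T(h)=|\{z\in Z:k(p(z))>h\}|$. By (1),
$$L/2=\int_0^\infty T(h)\,dh\le h_0x+\int_{h_0}^\infty T(h)\,dh.$$
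Let $\nu(h)$ be the number of $h$-hills. The vertices counted by $T(h)$ sit in at most $\nu(h)$ different $\delta h$-hills. Applying Lemma 5 to these hills gives
$$T(h)\le\frac{|\{p:k(p)>\delta h\}|}{A}+2\delta\big(1+\tfrac1A\big)\,h\,\nu(h).$$
The integral of the first term over $h\ge h_0$ is at most $M(\delta h_0)/(A\delta)$. For the second term, note that the first gap $p$ of an $h$-hill satisfies $k(p)-1\le h<k(p)$. Therefore
$$\int_{h_0}^\infty h\,\nu(h)\,dh\le\sum_{p:\,k(p)>h_0}k(p)\le M(\delta h_0).\qquad∎$$

### 2.3 Step 3: Busy Places Are Expensive

For $Y\subseteq U$, let $\mathrm{cov}(Y)=\mathrm{cost}_\sigma(U)-\mathrm{cost}_\sigma(U\setminus Y)$ be the saving from deleting $Y$. Fix an integer $m\ge1$ and let
$$\Gamma=\max_{|Y|\le m}\mathrm{cov}(Y).$$
If $|Y|>m$, a random $m$-subset of $Y$ contains each member with probability $m/|Y|$. Hence every $Y$ satisfies
$$\mathrm{cov}(Y)\le\max\{\Gamma,\ \Gamma|Y|/m\}.\tag{2}$$

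Call a pair in $U$ *inverted* if $\sigma$ and $\pi$ order it differently. At least $(\pi(y)-\sigma(y))_+$ vertices follow $y$ in $\sigma$ and precede it in $\pi$. Thus
$$\#\{\text{inverted pairs meeting }Y\}\ge\sum_{y\in Y}(\pi(y)-\sigma(y))_+.\tag{3}$$

The *hybrid* $\rho_Y$ sorts $U$ using the key $\sigma(u)$ for $u\in Y$ and the key $\pi(u)$ for $u\notin Y$, with ties broken by $\sigma$. If $k(p)=0$, then $\sigma$, $\pi$ and $\rho_Y$ have the same set of first $p$ vertices. So replacing $\pi$ by $\rho_Y$ makes no new vertex live. By our choice of candidate, *no hybrid is cheaper than $\pi$*.

The hybrid agrees with $\sigma$ inside $Y$ and with $\pi$ inside $U\setminus Y$. Call a pair $y\in Y$, $u\in U\setminus Y$ *bad* if $\rho_Y$ and $\sigma$ order it differently. In a bad pair, $\sigma(y)$ lies strictly between $\sigma(u)$ and $\pi(u)$, so $u$ crosses both gap $\sigma(y)-1$ and gap $\sigma(y)$. Let $E_Y$ be the set of pairs in $U$ that meet $Y$. Comparing $\pi$ with $\rho_Y$ gives
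$$\mathrm{pay}_\pi(E_Y)\le\mathrm{cov}(Y)+\#\{\text{bad pairs}\}.\tag{4}$$

**Lemma 7.** *If $\Gamma>0$, then $M(40\Gamma/m)\le4\Gamma$.*

*Proof.* Let $\theta=4\Gamma/m$. Call a $\theta$-hill *tall* if $k>10\theta$ somewhere on it. Let $r$ be the number of tall hills, let $\Omega$ be their union, and let $\mu=\sum_{p\in\Omega}k(p)$. Since $M(10\theta)\le\mu$, it suffices to show $\mu\le4\Gamma$. We may assume $r\ge1$.

On a tall hill with maximum $H$, the function $k$ takes each integer value strictly between $\theta$ and $H$ at least twice. Its sum there is at least $H^2-\lfloor\theta\rfloor(\lfloor\theta\rfloor+1)\ge98\theta^2$. Thus
$$\mu\ge98\theta^2r,\qquad\mu\ge10\theta r,\qquad\mu\ge\theta|\Omega|.\tag{5}$$

Let $Y$ consist of all vertices that cross some gap of $\Omega$. Call $y\in Y$ *inner* if gap $\sigma(y)-1$ or gap $\sigma(y)$ is in $\Omega$, and *outer* otherwise. There are at most $|\Omega|+r$ inner vertices. An outer vertex that crosses a gap of the tall hill $\{a+1,\dots,b-1\}$ must cross gap $a$ rightwards or gap $b$ leftwards. So there are at most $2\theta r$ outer vertices. By (5),
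$$\frac{\Gamma|Y|}{m}=\frac{\theta|Y|}{4}\le\frac\mu4\Big(1+\frac1{10}+\frac1{49}\Big)<\frac{29}{98}\mu.\tag{6}$$

We next count bad pairs. A vertex outside $Y$ crosses no gap of $\Omega$, so no inner vertex is in a bad pair. If $y$ is outer, then gap $\sigma(y)$ is not in $\Omega$, so $k(\sigma(y))\le10\theta$ and $y$ is in at most $20\theta$ bad pairs. In total there are at most $40\theta^2r\le\frac{40}{98}\mu$ bad pairs.

The right side of (3) counts the rightward crossings made by members of $Y$, so it is at least $\mu$. The rankings $\sigma$ and $\pi$ together pay 1 for each inverted pair. Using (4),
$$\mu\le\mathrm{cov}(Y)+\mathrm{pay}_\pi(E_Y)\le2\,\mathrm{cov}(Y)+\tfrac{40}{98}\mu.$$
Hence $\mathrm{cov}(Y)\ge\frac{29}{98}\mu$. By (6), the second term of the maximum in (2) is smaller than this. So $\Gamma\ge\frac{29}{98}\mu\ge\mu/4$. ∎

### 2.4 Putting the Steps Together

*Proof of Theorem 1.* Set $A=2048\beta^2$, $\delta=1/(32\beta)$ and $m=\lceil7000\beta^2\rceil x$. Let $Y^*$ attain the maximum $\Gamma$, and let $W=Z\cup Y^*$. By (1), $|W|\le10^4\beta^2x$.

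If $\Gamma=0$, then $\mathrm{cost}_\sigma(U)=0$ and we are done. Otherwise apply Lemma 6 with $h_0=40\Gamma/(\delta m)$, followed by Lemma 7:
$$L\le\Big(\frac{80x}{\delta m}+\frac8{A\delta}+16\delta\big(1+\tfrac1A\big)\Big)\Gamma\le\frac{0.366+0.125+0.501}{\beta}\,\Gamma\le\frac\Gamma\beta.$$
Lemma 4 now gives
$$\mathrm{cost}_\sigma(V\setminus W)=\mathrm{cost}_\sigma(U)-\Gamma\le\beta\,\mathrm{cost}_\pi(U)\le\beta\,\mathrm{opt}(V\setminus X).\qquad∎$$

Steps 2 and 3 each have a consequence with a smaller constant.

**Corollary 8.** *If deleting $x$ vertices makes a tournament acyclic, then the edges of any minimum feedback arc set can be covered by at most $36x$ vertices.*

*Proof.* A minimum feedback arc set is the set of backward edges of a Kemeny ranking $\sigma$. Let $X$ be the $x$ vertices, and take $A=35$, $\delta=1/8$ and $h_0=0$. Since $\mathrm{cost}_\pi(U)=0$, the ranking $\sigma$ pays for every inverted pair. By (3) with $Y=U$ and Lemmas 4 and 6,
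$$M(0)\le\mathrm{cost}_\sigma(U)\le L\le\tfrac{34}{35}M(0).$$
Thus $\mathrm{cost}_\sigma(U)=0$, and $Z$ is the required cover. ∎

The second consequence is that a Kemeny ranking never concentrates inconsistencies much more than necessary. The *load* of a vertex is the cost paid on the pairs that contain it.

**Corollary 9.** *In a weighted tournament, for every $m$, the sum of the $m$ largest loads in a Kemeny ranking is at most 89 times the same sum in any other ranking.*

*Proof.* Lemma 7 uses only that no hybrid is cheaper than $\pi$. So it applies when $U=V$, $\pi$ is a Kemeny ranking and $\sigma$ is arbitrary. If $\Gamma=0$, both rankings have cost zero. Otherwise, by (4) with $Y=\{u\}$, the load of $u$ in $\pi$ exceeds its load in $\sigma$ by at most $2k(\sigma(u))$. By Lemma 7, the values of $k$ on any $m$ gaps sum to at most $40\Gamma+4\Gamma$. Finally, $\Gamma$ is at most the sum of the $m$ largest loads in $\sigma$. ∎

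## 3 Computing a Universal Ranking

By Theorem 1, we need a $(1+\epsilon)$-certified ranking. We obtain one from the two local moves of [14]. The *gain* of a change is the decrease in cost. Call $\sigma$ *$\eta$-settled* if

- (S1) moving one vertex by $d$ positions gains at most $\eta d$; and
- (S2) reordering $\ell$ consecutive vertices gains at most $\eta\ell^2$.

### 3.1 Settled Rankings Are Certified

**Lemma 10.** *For every $\epsilon\in(0,1]$ there is $\eta>0$ such that every $\eta$-settled ranking is $(1+\epsilon)$-certified.*

*Proof.* Let $r=\lceil252/\epsilon\rceil$, $\kappa=(r+4)2^r$ and $\eta=(\kappa r)^{-2}$. Name the vertices $1,\dots,n$ in the order $\sigma$. Fix a ranking $\tau$, and let $D$ be the set of pairs on which it differs from $\sigma$. Put $d_u=|\tau(u)-u|$, $F(P)=\sum_{u\in P}d_u$ and $F=F(V)$. Each $u$ lies in at least $d_u$ pairs of $D$, so $F\le2|D|$.

Give $u$ the old location $u$ and the new location $\tau(u)+\frac12$. Let $I_u$ be the real interval between them. Let $G(P)$ be the gain from sending exactly the vertices of $P$ to their new locations. The cost of a pair depends on two binary choices, so
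$$G(P)=\sum_{u\in P}G(\{u\})+\sum_{\{u,v\}\subseteq P}\iota(u,v),\qquad|\iota(u,v)|\le2.\tag{7}$$
If $I_u$ and $I_v$ are disjoint or nested, the order of the pair depends on at most one choice, and $\iota(u,v)=0$. Otherwise we say that $u$ and $v$ *interlace*. Vertices with $d_u=0$ contribute nothing to (7), and we ignore them.

Any point is interior to $I_v$ for at most $2t$ vertices $v$ with $d_v\le t$. So each $u$ interlaces with at most $4t$ such vertices. In particular, there are at most $4F$ interlacing pairs.

We now form groups at random. Choose $s\in\{0,\dots,r-1\}$ uniformly. Split the vertices into *bands* $d_u\in[t,2^rt)$, where $t=2^{s+jr}$ and $j\in\mathbb Z$. The lower end of the band of $u$ has expectation at most $2d_u/r$. So the bands separate at most $8F/r$ interlacing pairs in expectation.

For each band, cut the line into blocks of length $r2^rt$ at a random offset, and group the band's vertices by the blocks of their old locations. Interlacing vertices in this band satisfy $|u-v|\le3\cdot2^rt$, so they are separated with probability at most $3/r$. Hence some outcome separates at most $20F/r$ interlacing pairs in total. Fix such an outcome.

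Let $P$ be a group in the band with lower end $t$, so that $F(P)\ge t|P|$. Moving $P$ reorders at most $\kappa t$ consecutive vertices.

- If $|P|\ge t/r$, then (S2) gives $G(P)\le t^2/r^2\le F(P)/r$.
- Otherwise, (S1) and (7) give $G(P)\le\eta F(P)+|P|^2\le2F(P)/r$.

Summing over the groups and adding the terms of the separated pairs,
$$\mathrm{pay}_\sigma(D)-\mathrm{pay}_\tau(D)=G(V)\le42F/r\le\tfrac\epsilon3|D|.$$
The two payments sum to $|D|$, and $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. The lemma follows. ∎

### 3.2 Running Time

We use the following known subroutine.

**Fact 11** ([7, 8]). *For every fixed $\zeta>0$, a ranking of an $\ell$-vertex weighted tournament with cost at most $\mathrm{opt}+\zeta\ell^2$ can be found deterministically in $O(\ell^2)$ time.*

This is the method of Frieze and Kannan [8], run on the decomposition of [7, Theorem 2.1]. For fixed $\gamma$, the latter takes $O(\ell^2)$ time and approximates $w$ by a combination of $O(1)$ rectangles, with error at most $\gamma\ell^2$ on every submatrix sum. The rectangles split the vertices into $O(1)$ classes. If a ranking is cut into $g$ nearly equal consecutive buckets, then the number of vertices of each class in each bucket determines its cost up to $(1/g+g^2\gamma)\ell^2$. It suffices to try these numbers on a grid of constant size and keep the best ranking.

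**Lemma 12.** *For every fixed $\eta\in(0,1)$, an $\eta$-settled ranking can be found deterministically in $O(n^2\log n)$ time.*

*Proof.* Let $\zeta=\eta/108$. A *shift* moves one vertex left or right by $\ell$ positions, stopping early at an end, where $\ell\le n$ has the form $\lceil(1+\zeta)^j\rceil$ with $j\ge0$. A *window* of scale $\ell$, for a power of two $\ell<2n$, is a nonempty set of positions $(i\ell,(i+2)\ell]\cap\{1,\dots,n\}$ with $i\ge0$ an integer.

All changes are made by adjacent swaps. A swap *touches* a window if one of its two positions is in the window. A window is *due* if it has never been tested, or if more than $\zeta^2\ell^2$ swaps have touched it since its last test ended. Starting from any ranking, repeat the following.

1. If some shift of length $\ell$ gains more than $\zeta\ell$, perform it.
2. Otherwise, if some window is due, *test* it. That is, use Fact 11 to order it with additive error $\zeta\ell^2$, and adopt this order if it gains more than $\zeta\ell^2$.
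3. Otherwise stop.

*Time.* Every change gains at least $\zeta/2$ per swap, so there are at most $n^2/\zeta$ swaps. We store the gain of every shift and keep a list of the eligible ones. For each length and direction, a swap changes at most three stored gains. Each new value is obtained from an old one by exchanging $O(1)$ terms. A swap also touches at most three windows of each scale. A test takes $O(\ell^2)$ time, and every test after a window's first is charged to the more than $\zeta^2\ell^2$ touches that made it due. Thus each swap costs $O(\log n)$ time. Initialization and the first tests take $O(n^2)$ time.

*Condition (S1).* For a move by $d$ positions, there is a shift of length $\ell\in[d/(1+\zeta),d]$ in the same direction. At termination the move therefore gains at most $\zeta\ell+(d-\ell)\le2\zeta d$.

*Condition (S2).* Let $Q$ be a window of scale $\ell$. At the end of its last test, reordering it could gain at most $2\zeta\ell^2$. At most $\zeta^2\ell^2$ swaps have touched it since. If $\zeta\ell<1$, it is unchanged.

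Otherwise, take the vertices that were in $Q$ at that time. Discard the first and the last $\lceil\zeta\ell\rceil$ of them, and those that have since taken part in more than $\zeta\ell$ swaps touching $Q$. At most $6\zeta\ell$ vertices are discarded. The rest, which we call the core, never left $Q$, so at most $\zeta^2\ell^2$ core pairs have changed order. At either time, at most $12\zeta\ell^2$ pairs in $Q$ are not core pairs. Hence reordering $Q$ now gains at most $(2+1+24)\zeta\ell^2$.

Any $\ell'$ consecutive positions lie in a window of scale less than $2\ell'$. So reordering them gains at most $108\zeta\ell'^2=\eta\ell'^2$. ∎

### 3.3 Listing the Outliers

We use Bar-Yehuda's algorithm for partial vertex cover [4]. Given an edge-weighted graph and a target $y$, it finds in $O(n^2)$ time a vertex set whose deletion leaves weight at most $y$. The set is at most twice as large as the smallest such set.

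*Proof of Theorem 2.* Compute a $(1+\epsilon)$-certified ranking $\sigma$ by Lemmas 10 and 12. Weight each pair by what $\sigma$ pays for it, and let $y_s=\min_{|W|\le s}\mathrm{cost}_\sigma(V\setminus W)$. On every target $y\ge y_s$, Bar-Yehuda's algorithm returns at most $2s$ vertices. So a binary search over the polynomially many targets finds a set $W_s$ of size at most $2s$ that leaves cost at most $y_s$.

Do this for all powers of two $s<2n$, in $O(n^2\log^2n)$ total time. List $W_1,W_2,W_4,\dots$ without repetitions, followed by the remaining vertices.

For $x=0$, the ranking $\sigma$ already has the required cost. For $x\ge1$, put $c=4\cdot10^4$ and let $s$ be the least power of two that is at least $\min(cx,n)$. Theorem 1 gives $y_s\le(1+\epsilon)\mathrm{OPT}(x)$. The first $4s\le8cx$ vertices of the list include $W_s$, so $C=8c$ suffices. ∎

## 4 Lower Bounds

Both constructions start from three transitive sets $P,Q,R$, with all edges between them directed $P\to Q\to R\to P$. To *attach tails* to one of these sets $S$, add a transitive set $B$ that contains two vertices $a_v\to b_v$ for each $v\in S$. Direct all edges from $P\cup Q\cup R$ to $B$, except for the edges $b_v\to v$. The triangles $v\to a_v\to b_v\to v$ are disjoint. So any set that meets all backward edges of a ranking has at least $|S|$ vertices in $S\cup B$.

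*Proof of Theorem 3(a).* We may assume $\alpha>1$. Fix a rational $\lambda$ with $1<\lambda<1/(\alpha-1)$, and let $\gamma=1-(\alpha-1)\lambda>0$. Take $|P|=|R|=s$ and $|Q|=\lambda s$, and attach tails to $Q$. The order $P,Q,R,B$ shows that $\mathrm{OPT}(0)\le s^2+\lambda s$. Deleting $Q$ shows that $\mathrm{OPT}(\lambda s)=0$.

Suppose that $\sigma$ has no backward edges after at most $\alpha\lambda s$ deletions. At most $(\alpha-1)\lambda s$ of the deletions are in $P\cup R$. So at least $\gamma s$ vertices of each of $P$ and $R$ survive, and the survivors of $R$ precede those of $P$. Wherever a vertex of $Q$ is placed, it has at least $\gamma s$ backward edges with these survivors. Thus the number $e$ of backward edges between $Q$ and $P\cup R$ is at least $\gamma\lambda s^2$.

Let $e'$ be the number of backward edges between $P$ and $R$. Each of the $\lambda s^3$ triangles in $P\times Q\times R$ has a backward edge, so $es+e'\lambda s\ge\lambda s^3$. Consequently
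$$\mathrm{cost}_\sigma(V)\ge e+e'\ge s^2+e(1-1/\lambda)\ge\big(1+\gamma(\lambda-1)\big)s^2.$$
For $\epsilon<\gamma(\lambda-1)$ and large $s$, this exceeds $(1+\epsilon)\mathrm{OPT}(0)$. ∎

For part (b), three different budgets will force the three sides of a cycle.

*Proof of Theorem 3(b).* Let $t=h^2$ for a large integer $h$. Take $|P|=16t$, $|Q|=12t$ and $|R|=9t$, and attach tails to $P$, so that $n=69t$. Split each of $P$ and $Q$ into $h$ equal blocks, and reverse the edges between their $i$th blocks for every $i$. This reverses $192h^3$ edges, at most $16h$ at any vertex. Deleting $R$, $Q$ or $P$, respectively, shows that
$$\mathrm{OPT}(9t)=O(h^3),\qquad\mathrm{OPT}(12t)=O(h^2),\qquad\mathrm{OPT}(16t)=0.$$
Suppose that $\sigma$ is $(1.3,o(h))$-universal. Then there are sets $W_1,W_2,W_3$, of sizes at most $11.7t$, $15.6t$ and $20.8t$, whose deletion leaves $o(h^4)$, $o(h^3)$ and $0$ backward edges, respectively.

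We use a simple observation about disjoint sets $S$ and $S'$. If at most $y$ pairs have the vertex of $S'$ before the vertex of $S$, then at most $2\sqrt y$ deletions put all of $S$ before all of $S'$. Indeed, if $j$ of the first $|S|$ vertices of $S\cup S'$ belong to $S'$, then $j$ vertices of $S$ come after all of them, and $j^2\le y$.

By this observation, we can add $o(t)$ vertices to $W_1$ and to $W_2$ so that, outside either set, $P$ precedes $Q$, $Q$ precedes $R$, and $R$ precedes $P$. Each of the two sets must then contain one of $P,Q,R$ entirely.

- By its size, $W_1$ must contain $R$. So it has at most $2.7t+o(t)$ vertices in $P\cup Q$.
- The set $W_2$ is too small to contain $P$. If it contained $R$, it would have fewer than $7t$ vertices in $P\cup Q$. At least $192h^3-16h\cdot7t=80h^3$ reversed edges would survive, all of them backward, which is a contradiction. So $W_2$ contains $Q$, and it has at most $3.6t+o(t)$ vertices in $P\cup R$.
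- Because of the tails, $W_3$ has at most $4.8t$ vertices in $Q\cup R$.

We can therefore pick $p\in P\setminus(W_1\cup W_2)$, $q\in Q\setminus(W_1\cup W_3)$ and $r\in R\setminus(W_2\cup W_3)$. The last choice is possible because $3.6+4.8<9$. Then $W_1$ gives $p<_\sigma q$, $W_3$ gives $q<_\sigma r$, and $W_2$ gives $r<_\sigma p$, which is impossible. ∎

## 5 Conclusions

With complete pairwise comparisons, one can rank first and choose the outliers afterwards, at the price of a constant factor in their number. Several questions remain. First, the best $\alpha$ for which every Kemeny ranking is $(\alpha,1)$-universal lies between 2 and $10^4$, and we have not tried to optimize the upper bound. Second, our algorithm is sequential, and it would be useful to compute a universal ranking in few rounds in the massively parallel setting of [10]. Finally, Step 3 relies on every inverted pair being paid for by one of the two rankings. We do not know what remains true when some comparisons are missing.
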